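# Why balancing need not hurt, & at what price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $d$ auxiliary variables are known for every unit of a finite population. We construct a random sample with nonnegative weights that reproduces their means exactly. For all vector-valued variables of interest and all convex losses at once, it is at least as good as a simple random sample of size $n$ corrected with the best fixed regression coefficients. Its expected size is at most $n+C(\sqrt{dn}+d)$, with $C$ a large absolute constant. For weights with these properties the order of this surplus is optimal in the worst case, at least if $d\ge2$ divides the population size and the sampling fraction is at most one half. The upper bound also holds relative to Poisson sampling. No efficient algorithm is claimed.

**Keywords:** balanced sampling, calibration, convex order, entropy, stratified sampling

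**AMS subject classification:** Primary 62D05; Secondary 60E15, 94A17

## 1. Prologue

*'Block what you can and randomize what you cannot'* (Box, Hunter and Hunter (1978)) is advice that survey samplers follow too. They stratify, and more generally they balance or calibrate: sample and weights are arranged so that the known means of some auxiliary variables are estimated without error. The hope is that whatever these variables explain drops out of the error, and that the remainder is sampled no worse than before.

The second half of this hope can fail. Klaassen and Lenstra (2008), extending Armitage (1947) and Evans (1951), bound the damage that stratification does to the variance in a dichotomous population. For equal strata and proportional allocation they also name a price for repairing it, one more observation per stratum. For general auxiliary variables, the guarantees that we know of are asymptotic, concern particular losses, or lose a constant factor (cf. §2). The case for sampling *without replacement* is much stronger, because Hoeffding (1963, Theorem 4) made it for every population and every convex loss.

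We show that balancing admits a guarantee of Hoeffding's kind, with no condition on the $d$ auxiliary variables except that they be known for every unit. If the sample to be replaced has size $n$, the price is at most of order $\sqrt{dn}+d$ further observations on average, and in general this order cannot be lowered.

The idea is to balance by forgetting. Draw the original sample, and tell the statistician just so little about it that the conditional expectation of its imbalance is zero. If each unit is weighted by its conditional probability of having been drawn, Jensen's inequality rules out any harm. But every unit whose membership is left in doubt has to be observed, so the problem is to leave few of them in doubt. We solve it by disclosing the sample step by step, in such a way that each step that leaves doubt is paid for by an increase in the entropy of the undisclosed imbalance.

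## 2. Lower and Upper Bounds for the Price

An urn holds $N$ balls. Ball $i$ carries a known vector $a_i\in\mathbb R^d$, $d\ge1$, and an unknown vector $y_i$ in some Euclidean space. The urn means are $\bar a$ and $\bar y$. Let $S\in\{0,1\}^N$ be the indicator of a simple random sample without replacement of size $n$, $0<n<N$.

A competitor is a random vector $X\in\mathbb R^N$, drawn without knowledge of the $y_i$. It estimates $\bar y$ by $\frac1n\sum X_iy_i$, and its sample size $\#X$ is its number of nonzero coordinates. We ask that

$$
E\,L\Big(\frac1n\sum_i X_iy_i-\bar y\Big)\;\le\; E\,L\Big(\frac1n\sum_i S_i(y_i-\beta a_i)+\beta\bar a-\bar y\Big)\tag{1}
$$

for all $y_1,\dots,y_N$, all convex $L$, and all matrices $\beta$. For $\beta=0$ this says that $X$ never hurts. As $\beta$ may depend on the whole population and on $L$, it also says that $X$ gains everything that an oracle could gain from a difference estimator.

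Write $X\preceq Z$ if $E\Phi(X)\le E\Phi(Z)$ for all convex $\Phi$. Call $X$ a *balanced substitute* for a bounded random vector $Z$ if

$$
X\preceq Z\qquad\text{and}\qquad\sum_iX_ia_i=\sum_i(EZ_i)a_i\quad\text{almost surely.}
$$

Then (1) holds if and only if $X$ is a balanced substitute for $S$. Sufficiency is immediate. For necessity, take first the unit vectors of $\mathbb R^N$ as $y_i$, with $\beta=0$, and then $y_i=a_i$, with $\beta=I$. A balanced substitute for $S$ has $EX_i=n/N$, $0\le X_i\le1$, and $\sum X_i=n$. So its estimator is unbiased, and no weight exceeds $1/n$.

A surplus of observations is needed already for strata.

**Theorem 1.** *Let $D=n(1-n/N)$, and let $X$ be a balanced substitute for $S$.*

*(a) Suppose that the urn consists of $d\ge2$ strata of equal size, and that $a_i$ is the $j$th unit vector for the balls in stratum $j$. If $D\ge2d$, then*

$$
E\#X\ \ge\ n+\tfrac16\sqrt{dD}.
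$$

*If $n\le N/d$, then $\#X\ge(2-1/d)n$ with positive probability.*

*(b) If $d\le N$, the vectors $a_1,\dots,a_d$ are the unit vectors, and the other $a_i$ vanish, then $E\#X\ge n+d(1-n/N)$.*

Thus the one further ball per stratum of Klaassen and Lenstra (2008), which repairs the variance, does not secure (1). The last statement of (a) shows why the price has to be measured by the *expected* sample size. For independent draws of a real-valued variable, convex order comparisons of stratified estimators were obtained by Goldstein, Rinott and Scarsini (2011), under conditions such as monotonicity.

The upper bounds rest on the case of fair coins.

**Theorem 2.** *Let $\varepsilon$ be uniform on $\{-1,1\}^m$. For all $a_1,\dots,a_m\in\mathbb R^d$ there is a random $X\in[-1,1]^m$ with*

$$
X\preceq\varepsilon,\qquad\sum_iX_ia_i=0,\qquad E\,\big|\{i:|X_i|<1\}\big|\le350\sqrt{dm},
$$

*i.e., $d$ linear equations can be enforced by leaving, on average, of order $\sqrt{dm}$ signs in doubt.*

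As an illustration, let $d=1$ and all $a_i=1$. Choose $|\sum\varepsilon_i|$ of the majority signs at random and replace them by $0$. Given the result $X$, the erased signs are equally likely to be all positive or all negative. So $E(\varepsilon\mid X)=X$, and on average at most $\sqrt m$ signs are erased. For general $a_i$ there is no such symmetry, since two sign vectors will typically cancel only if they are opposite.

Our proof lets each step depend on the running sum, an idea from the online balancing walks of Alweiss, Liu and Sawhney (2021) and Liu, Sah and Sawhney (2022). Those walks keep the $d$-dimensional sum small. Here its conditional mean is kept at zero, and the whole vector of signs is dominated. The order $\sqrt{dm}$ is what the transportation inequality of Marton (1986) suggests for hiding $d$ units of information among $m$ coins.

Unequal probabilities can be handled as well, however small they are. Let $\operatorname{fr}(x)$ be the number of coordinates of $x$ in $(0,1)$.

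**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $B_1,\dots,B_N$ be independent Bernoulli variables with means $\pi_i$, and let $D=\sum\pi_i(1-\pi_i)$. For all $a_1,\dots,a_N\in\mathbb R^d$, the Poisson sample $B$ has a balanced substitute $X$ with*

$$
E\#X-\sum_i\pi_i\ \le\ E\operatorname{fr}(X)\ \le\ C_1\big(\sqrt{dD}+d\big).
$$

The flight phase of the cube method of Deville and Tillé (2004) yields a balanced vector with mean $\pi$ and at most $d$ fractional coordinates, but no comparison of risks with $B$. The rounding method of Bansal (2019) respects linear constraints and has Bernstein-type tails, with a constant factor lost in the exponent. The Gram–Schmidt walk design of Harshaw, Sävje, Spielman and Zhang (2024) balances approximately, and its variance and sub-Gaussian bounds contain a ridge penalty. In Theorem 3 the balance is exact and nothing is lost for any convex function.

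Our main result concerns sampling without replacement.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $0<n<N$ and all $a_1,\dots,a_N\in\mathbb R^d$, some $X$ satisfies (1) and*

$$
E\#X\ \le\ n+C\big(\sqrt{dD}+d\big),\qquad D=n(1-n/N).
$$

*If $d\ge2$ divides $N$ and $n\le N/2$, then*

$$
\tfrac18\big(\sqrt{dD}+d\big)\ \le\ \sup_{a_1,\dots,a_N}\ \inf_{X\text{ satisfying }(1)}\ (E\#X-n)\ \le\ C\big(\sqrt{dD}+d\big).
$$

So the relative price tends to zero whenever $d=o(n)$, uniformly in $N$ and in the auxiliary variables. Since $\#X\ge n$, Markov's inequality applies to the surplus.

To see what (1) delivers, let the $y_i$ be real, and fix any $\beta$. Suppose that the residuals $y_i-\bar y-\beta(a_i-\bar a)$ have mean square $s^2$ and are at most $b$ in absolute value. Then (1), with Hoeffding's comparison and Bernstein's bound for the exponential moments, gives

$$
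\operatorname{var}\frac1n\sum_i X_iy_i\le\frac{N-n}{N-1}\,\frac{s^2}n,\qquad
P\Big(\Big|\frac1n\sum_i X_iy_i-\bar y\Big|\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2s^2+2bt/3}\Big)
$$

for $t>0$. The same $X$ is also at least as good as $S$ for the expected maximal error over any class of variables, for instance that of an estimated distribution function, and for the expected operator norm error of an estimated matrix mean.

For comparison, the calibration estimators of Deville and Särndal (1992) attain the residual variance asymptotically. Dereziński, Warmuth and Hsu (2022) give unbiased least squares estimators with finite-sample bounds for quadratic loss. Migliorati and Nobile (2022) give random cubature rules that are exact on a subspace with high probability, with error bounds in terms of best approximation. We know of no earlier domination in the convex order for general auxiliary variables.

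If only Chernoff bounds are wanted, the square root can be avoided and the sample size can be bounded surely.

**Theorem 5.** *Let $B$ be as in Theorem 3, write $n=\sum\pi_i$, and let every $a_i\in\mathbb R^d$ have first coordinate $1$. There is a random $X\in[0,1]^N$ with $EX=\pi$ such that always*

$$
\sum_iX_ia_i=\sum_i\pi_ia_i,\qquad\#X\le n+2d+d\log(1+n/d),
$$

*and $Ee^{\langle y,X\rangle}\le Ee^{\langle y,B\rangle}$ for all $y\in\mathbb R^N$.*

Its proof combines concave pessimistic estimators (cf. Harvey and Olver (2014)) with a trace argument of the kind used by Bansal (2019).

We have not tried to make the constants small, and we do not know whether the logarithm in Theorem 5 is needed. Nor do we know whether the samples of Theorems 2–5 can be drawn in polynomial time.

## 3. Justifications

The relation $\preceq$ is transitive and is preserved by affine maps and by mixing, and $E(Z\mid\mathcal F)\preceq Z$. Conversely, if $X\preceq Z$ with $Z$ bounded, then $X$ and $Z$ can be coupled so that $E(Z\mid X)=X$ (Strassen (1965)). The substitutes constructed for Theorems 2–4 take finitely many values.

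**Proof of Theorem 1.** Couple so that $E(S\mid X)=X$. Then $X_i=0$ implies $S_i=0$.

(a) Let $K_j$ be the number of balls of stratum $j$ in $S$. The $X_i$ of this stratum lie in $[0,1]$ and have sum $n/d$. Hence

$$
\#X\ge\sum_j\max(K_j,n/d).
$$

If $n\le N/d$, then $K_1=n$ has positive probability, which gives the second statement.

Taking expectations gives $E\#X\ge n+\frac d2E|Y|$, with $Y=K_1-n/d$. If $D\ge2d$, then

$$
\sigma^2:=EY^2=\frac nd\Big(1-\frac1d\Big)\frac{N-n}{N-1}\ge\frac D{2d}\ge1 .
$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov (1982)), so $EY^4\le3\sigma^4+\sigma^2\le4\sigma^4$. By Hölder's inequality $E|Y|\ge\sigma^3(EY^4)^{-1/2}\ge\sigma/2$. Thus $E\#X-n\ge\sqrt{dD/32}$.

(b) Balance forces $X_i=n/N$ for $i\le d$. So $\#X\ge d+\sum_{i>d}S_i$, and we take expectations. ∎

For Theorem 2, let $h$ denote differential entropy, and $h(\xi\mid\sigma)$ the average entropy of the conditional laws of $\xi$ given $\sigma$. Call a random vector in $\mathbb R^d$ *regular* if it is bounded, has mean zero, and has a bounded density. Its entropy is then finite. In the following lemma $\xi$ is the undisclosed imbalance, $\zeta$ is the next coefficient, and $\sigma$ is what the statistician is told.

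**Lemma.** *Let $\xi$ be regular, $a\ne0$, and $0<\kappa\le1/12$. There are a number $q>0$ and a conditional law, given $\xi$, of a signal $\sigma\in\{+,-,*\}$ and a coefficient $\zeta\in[-1,1]$, such that, with $\xi'=\xi+\zeta a$:*

*(i) $E(\zeta\mid\xi)=0$;*

*(ii) given any value of $\sigma$, the vector $\xi'$ is regular;*

*(iii) $h(\xi'\mid\sigma)\ge h(\xi)+\frac12(1-6\kappa)q$;*

*(iv) $q\ge\min\{\kappa^3,\ \langle\theta,a\rangle^2/E\langle\theta,\xi\rangle^2\}$ for all $\theta\ne0$;*

*(v) outside a set of signals of probability at most $\sqrt{q/\kappa}+q/\kappa^3$, the signal determines $\zeta$, and $|\zeta|=1$.*

**Proof.** We first find a bounded score for the direction $a$, using Huber's (1964) loss with a simultaneous scale. For $\rho\ge0$ put

$$
H(u,\rho)=\max_{|v|\le1}\big(uv-\rho v^2/2\big).
$$

For $\rho>0$ the maximizer is $v=\psi(u/\rho)$, where $\psi(t)=\max(-1,\min(1,t))$. There $H$ is continuously differentiable, with $\partial_uH=v$ and $\partial_\rho H=-v^2/2$.

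Minimize $EH(\ell(\xi),\rho)+\kappa\rho/2$ over $\rho\ge0$ and over the affine functions $\ell$ with $\ell(a)-\ell(0)=1$. The objective is continuous. The choice $|v|=\sqrt{\kappa/2}$ shows that it is at least $\sqrt{\kappa/2}\,E|\ell(\xi)|+\kappa\rho/4$. As $\xi$ has a density, $E|\ell(\xi)|$ is a norm on the affine functions, so the minimum is attained.

At $\rho=0$ the right derivative in $\rho$ is $(\kappa-1)/2<0$, because $\ell(\xi)\ne0$ almost surely. So a minimizer has $\rho>0$. For $v=v(\xi)=\psi(\ell(\xi)/\rho)$, the first-order conditions are

$$
Ev=0,\qquad E(v\xi)=sa\ \text{ for some real }s,\qquad Ev^2=\kappa.\tag{2}
$$

They imply

$$
s=E\big(v\,\ell(\xi)\big)\ge\rho\kappa>0,\qquad P\big(|\ell(\xi)|<\rho\big)\ge1-\kappa.\tag{3}
$$

Put

$$
r=\min(\kappa,1/s),\qquad\lambda=rs\le1,\qquad\eta=\frac r{1+r},\qquad q=\kappa r^2 .
$$

Given $\xi$, let

$$
(\sigma,\zeta)=\begin{cases}
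(+,\ \lambda)&\text{with probability }\frac12(1-\eta)(1-rv),\\
(-,\ -\lambda)&\text{with probability }\frac12(1-\eta)(1+rv),\\
(*,\ \lambda v)&\text{with probability }\eta .
\end{cases}
$$

(i) We have $E(\zeta\mid\xi)=\lambda v\,(\eta-(1-\eta)r)=0$.

(ii) Let $f$ be the density of $\xi$. Given $\sigma=\pm$, the vector $\xi$ has density $(1\mp rv)f$ and, by (2), mean $\mp\lambda a$. So its translate $\xi'$ is regular.

Given $\sigma=*$, it has density $f$, and $\xi'=T(\xi)$ with $T(z)=z+\lambda v(z)a$. The mean of $\xi'$ is zero, by (2). The map $T$ is continuous, piecewise affine, and an increasing bijection of each line parallel to $a$. Its Jacobian determinant is $1+\lambda/\rho$ where $|\ell|<\rho$, and $1$ where $|\ell|>\rho$. So $\xi'$ is regular in this case too.

(iii) Let

$$
\phi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}\le\frac{t^2}{2(1-t^2)} .
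$$

The description in (ii) gives

$$
h(\xi'\mid\sigma)-h(\xi)=\eta\,P\big(|\ell(\xi)|<\rho\big)\log(1+\lambda/\rho)-(1-\eta)E\phi(rv).
$$

By (3), $\lambda/\rho\ge r\kappa$, and the first term is at least

$$
\frac r{1+r}\,(1-\kappa)\,\frac{r\kappa}{1+r\kappa}\ \ge\ (1-\kappa)^3q\ \ge\ (1-3\kappa)q .
$$

The term subtracted is at most $q/\big(2(1+r)(1-r^2)\big)\le q/2$.

(iv) By (2) and Cauchy–Schwarz, $s^2\langle\theta,a\rangle^2\le\kappa E\langle\theta,\xi\rangle^2$, while $q=\min(\kappa^3,\kappa/s^2)$.

(v) If $\lambda=1$, only the signal $*$ has to be excluded, and $\eta\le r=\sqrt{q/\kappa}$. If $\lambda<1$, then $r=\kappa$ and $q/\kappa^3=1$, so all signals may be excluded. ∎

**Proof of Theorem 2.** Vanishing $a_i$ can be given independent signs, and passing to the span of the others can only lower $d$. So let the $a_i$ be nonzero and span $\mathbb R^d$. If $m\le84\sqrt{dm}$, take $X=0$. Otherwise put $k=\lfloor84\sqrt{dm}\rfloor$, so that $83d\le83\sqrt{dm}\le k<m$.

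*The order of the vectors.* We use greedy removal, as in Avron and Boutsidis (2013). Let $M_j=\sum_{i\le j}a_ia_i^{\top}$. If $M_j$ is invertible, then $\sum_{i\le j}a_i^{\top}M_j^{-1}a_i=d$. Hence, going down from $j=m$ to $j=k+1$, we can number the vectors so that $a_j^{\top}M_j^{-1}a_j\le d/j<1$. Then $M_{j-1}$ is invertible as well, and the rank-one update formulas give

$$
\tau_j:=a_j^{\top}M_{j-1}^{-1}a_j\le\frac d{j-d}\le\frac{2d}j,\qquad\log\frac{\det M_j}{\det M_{j-1}}=\log(1+\tau_j)\le\tau_j.\tag{4}
$$

Put $\kappa_j=\frac1{12}(j/m)^{1/3}$. For $j>k$ we have $j^2>84^2dm$, so that

$$
\kappa_j^3=\frac j{1728\,m}\ge\frac{4d}j\ge2\tau_j.\tag{5}
$$

*The construction.* We define coefficients $\zeta_j$, and write $\xi_j=\sum_{i\le j}\zeta_ia_i$. Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on $[-1,1]$. Then $\xi_k$ is regular.

For $j=k+1,\dots,m$, apply the Lemma with $a_j$ and $\kappa_j$ to the conditional law of $\xi_{j-1}$ given the earlier signals $\sigma_{k+1},\dots,\sigma_{j-1}$. By (ii) this law is regular. The Lemma yields a number $q_j$, depending on the earlier signals, and a rule by which we draw $(\sigma_j,\zeta_j)$, using $\xi_{j-1}$ and fresh randomness. Finally put

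$$
X=E(\zeta\mid\sigma_{k+1},\dots,\sigma_m).
$$

By (ii), $\sum X_ia_i=E(\xi_m\mid\sigma_{k+1},\dots,\sigma_m)=0$.

By (i), the $\zeta_j$ are martingale differences with values in $[-1,1]$. Take $\varepsilon$ independent of them, and replace $\zeta_m,\zeta_{m-1},\dots,\zeta_1$ in turn by $\varepsilon_m,\varepsilon_{m-1},\dots,\varepsilon_1$. No replacement lowers the expectation of a convex function, because a convex function on $[-1,1]$ lies below its chord. Hence $X\preceq\zeta\preceq\varepsilon$. The martingale property also gives

$$
E\,\xi_j\xi_j^{\top}\le M_j\tag{6}
$$

in the positive semidefinite order. It remains to count the coordinates with $|X_j|<1$. All sums below run over $k<j\le m$.

*A lower bound for each $Eq_j$.* Take $\theta=M_{j-1}^{-1}a_j$, so that $\langle\theta,a_j\rangle=\tau_j$. Let $Y$ be the conditional expectation of $\langle\theta,\xi_{j-1}\rangle^2/\tau_j$ given the earlier signals. By (6), $EY\le1$. By (iv) and (5),

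$$
q_j\ge\min(2\tau_j,\ \tau_j/Y)\ge\tau_j(2-Y).
$$

Therefore $\delta_j:=Eq_j-\tau_j\ge0$.

*An upper bound for their sum.* We use the inequality of Zamir and Feder (1993): if $U$ has independent coordinates with finite entropies and $A$ has full row rank, then $h(AU)\ge h(AG)$, where $G$ has independent normal coordinates with the same entropies. It gives

$$
2h(\xi_k)\ge\log\det M_k+2d\log2 .
$$

Conditioning does not increase entropy, and the normal law has the largest entropy for a given covariance matrix. So (6) gives

$$
2h(\xi_m\mid\sigma_{k+1},\dots,\sigma_m)\le\log\det M_m+d\log(2\pi e).
$$

Average (iii) over the earlier signals and sum over $j$. With (4) and $\log(\pi e/2)<3/2$ we obtain

$$
\sum(1-6\kappa_j)Eq_j\le\sum\tau_j+\tfrac32d .
$$

Now $1-6\kappa_j\ge\frac12$, and $6\sum\kappa_j\tau_j\le d\,m^{-1/3}\sum j^{-2/3}\le3d$. As the $\delta_j$ are nonnegative, it follows that

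$$
\sum\delta_j\le9d.\tag{7}
$$

*The count.* If the signals determine $\zeta_j$, then $X_j=\zeta_j$. So by (v) and Jensen's inequality, the expected number of coordinates of $X$ in $(-1,1)$ is at most

$$
k+\sum\sqrt{\tau_j/\kappa_j}+\sum\sqrt{\delta_j/\kappa_j}+\sum(\tau_j+\delta_j)/\kappa_j^3 .
$$

By (4), (7), and $\sum1/\kappa_j\le18m$,

$$
\begin{aligned}
\sum\sqrt{\tau_j/\kappa_j}&\le\sqrt{24d}\;m^{1/6}\sum j^{-2/3}\le15\sqrt{dm},\\
\sum\sqrt{\delta_j/\kappa_j}&\le\sqrt{9d\cdot18m}\le13\sqrt{dm},\\
\sum(\tau_j+\delta_j)/\kappa_j^3&\le1728\,m\,(2d+9d)/k\le230\sqrt{dm}.
\end{aligned}
$$

Together with $k\le84\sqrt{dm}$, this makes at most $342\sqrt{dm}$. ∎

**Proof of Theorem 3.** The first inequality holds because $\#X\le\sum X_i+\operatorname{fr}(X)$. For the second, discard the balls with $\pi_i\in\{0,1\}$. Where $\pi_i>\frac12$, replace $B_i,X_i,a_i$ by $1-B_i,1-X_i,-a_i$. Then $0<\pi_i\le\frac12$ and $k:=\sum\pi_i\le2D$. We generate $B$ from fair coins, in rounds, and apply Theorem 2 to each round.

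*One round.* A *state* assigns to each ball numbers $c_i,\theta_i,p_i$. It represents the random vector $Z$ with $Z_i=c_i+\theta_iI_i$, where the $I_i$ are independent Bernoulli variables with means $p_i$. We start with $(c_i,\theta_i,p_i)=(0,1,\pi_i)$, which represents $B$.

For a ball that takes part in the round, let $o_i=0$ if $p_i\le\frac12$ and $o_i=1$ otherwise, and let $p_i'=2p_i-o_i$. Then $I_i$ is distributed as $(1-b_i)o_i+b_iI_i'$, with $b_i$ and $I_i'$ independent Bernoulli variables with means $\frac12$ and $p_i'$.

Apply Theorem 2 to the vectors $\theta_i(p_i'-o_i)a_i$ of the participants, and map $[-1,1]$ affinely onto $[0,1]$. This gives $w\preceq b$ with

$$
\sum_i(w_i-\tfrac12)\,\theta_i(p_i'-o_i)\,a_i=0.\tag{8}
$$

Replace $b$ by $w$, drawn independently of the other variables. The new state of a participant is then

$$
\big(c_i+\theta_i(1-w_i)o_i,\ \ \theta_iw_i,\ \ p_i'\big).
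$$

With the other variables fixed, $Z$ is affine in $b$. So the new $Z$, mixed over $w$, is $\preceq$ the old one. By (8), the sum $\sum E(Z_i\mid\text{state})\,a_i$ has not changed. Thus, after any number of rounds, $X=E(Z\mid\text{state})$ is a balanced substitute for $B$.

*The schedule.* Define integers $l_i\ge1$ by $2^{-l_i-1}<\pi_i\le2^{-l_i}$. Let $R$ be the least nonnegative integer with $2^R\ge k/d$, and note that $dR\le2\sqrt{dk}$. The rounds are numbered $t=-\max l_i,\dots,R-1$. Ball $i$ is *active* at time $t\le R$ if $t\ge-l_i$ and $\theta_i>0$ after the rounds before $t$. The active balls are the participants of round $t$. A ball is *marked* once it has received a $w_i$ in $(0,1)$.

Let $u_t$ and $g_t$ be the expected numbers of unmarked and of marked active balls at time $t$. Let $f_t$ be the expected number of $w_i$ in $(0,1)$ in round $t$.

In the rounds $t<0$, every participant has $p_i=2^{t+l_i}\pi_i\le\frac12$, so $o_i=0$. Hence a ball that is inactive at time $0$ ends with $X_i=0$. A ball that is inactive at time $R$ and was never marked ends with $X_i\in\{0,1\}$. Therefore

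$$
E\operatorname{fr}(X)\le g_0+\sum_{t=0}^{R-1}f_t+u_R+g_R.\tag{9}
$$

Given the past, $w_i$ has mean $\frac12$, so it equals $1$ with probability at most $\frac12$. This gives

$$
u_t\le\sum_i2^{-t-l_i}\le2^{1-t}k,\qquad g_{t+1}\le\tfrac12g_t+f_t .
$$

With $\gamma=350$, Theorem 2 and Jensen's inequality give

$$
f_t\le\gamma\sqrt{d(u_t+g_t)}\le\gamma\sqrt{2dk}\;2^{-t/2}+\tfrac18g_t+2\gamma^2d .
$$

Initially no ball is marked. Since $\frac58\cdot18+\sqrt2<18/\sqrt2$ and $\frac58\cdot6+2<6$, induction yields

$$
g_t\le18\gamma\sqrt{dk}\;2^{-t/2}+6\gamma^2d .
$$

So $f_t$ and $g_t$ are both at most an absolute constant times $\sqrt{dk}\,2^{-t/2}+d$. As $u_R\le2d$ and $dR\le2\sqrt{dk}$, the right-hand side of (9) is at most an absolute constant times $\sqrt{dk}+d$. ∎

**Proof of Theorem 4.** For the lower bound, let $\Pi$ be the sup-inf in the statement. Theorem 1(b) gives $\Pi\ge d/2$. Also $\Pi\ge\sqrt{dD}/6$: by Theorem 1(a) if $D\ge2d$, and by $\Pi\ge d/2$ otherwise. Hence $8\Pi\ge\sqrt{dD}+d$.

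For the upper bound we reduce the problem to Poisson sampling and to a smaller problem of the same kind. Subsets are identified with their indicators.

*The reduction.* Fix $p\in(0,1)$, and let $B$ be the Poisson sample with all $\pi_i=p$. Apply Theorem 3 to the vectors $(1,a_i)\in\mathbb R^{d+1}$. This gives a balanced substitute $W$ with $\sum W_i=Np$, for which $F=\operatorname{fr}(W)$ satisfies

$$
EF\le C_1\big(\sqrt{2dNp(1-p)}+2d\big).\tag{10}
$$

Couple so that $E(B\mid W)=W$. Then $B_i=W_i$ whenever $W_i\in\{0,1\}$, and therefore

$$
\#W\le Np+F,\qquad\#B\ge Np-F .
$$

Given $(W,B)$, obtain a set $S$ of size $n$ by deleting balls from $B$, or adding balls to it, uniformly at random. Put

$$
\omega=\max\Big(\frac{\#B}n,\ \frac{N-\#B}{N-n}\Big).
$$

Checking the cases $\#B\ge n$ and $\#B<n$ gives

$$
E\Big(S_i-\frac nN\Bigm|W,B\Big)=\frac1\omega\Big(B_i-\frac{\#B}N\Big).
$$

Let $P^*$ have density $\omega/E\omega$ with respect to $P$. As $\omega$ depends only on $\#B$, the vector $B$ is still exchangeable under $P^*$. So under $P^*$ the set $S$ is a simple random sample. Moreover,

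$$
E^*\Big(S_i-\frac nN\Bigm|W\Big)=\frac{W_i-p}{E(\omega\mid W)},\qquad\text{so that}\qquad\sum_iE^*(S_i\mid W)\,a_i=n\bar a.\tag{11}
$$

Both terms in the maximum defining $\omega$ have constant conditional means given $W$. Now $E(\omega\mid W)$ is at most the sum of these two constants, and $E\omega$ is at least the larger one. Hence $E(\omega\mid W)\le2E\omega$, and

$$
E^*F\le2EF.\tag{12}
$$

From here on we work under $P^*$ and condition on $W$. Let $U=\{i:W_i=0\}$, a set of fewer than $N$ balls that is disjoint from $B$. Let $n'$ be the largest possible size of $S\cap U$. Then

$$
n'\le n,\qquad n'\le\max(0,\ n-Np+F).\tag{13}
$$

The conditional law of $S$ is invariant under permutations of $U$. Complete $S\cap U$ uniformly at random to a subset $S'$ of $U$ of size $n'$. Then $S'$ is a simple random sample from $U$, independent of $S\setminus U$. Given both, $S\cap U$ is a uniformly chosen subset of $S'$ of size $n-|S\setminus U|$. Consequently

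$$
E^*(S\mid W,S')=G+\mu S',
$$

where the vector $G$ vanishes on $U$, and both $G$ and the number $\mu$ depend only on $W$.

For each value of $W$, let $X'$ be a balanced substitute for $S'$ in the urn $U$, and put $X=G+\mu X'$. Then $X\preceq G+\mu S'\preceq S$, and $\sum X_ia_i=n\bar a$ by (11). So $X$ is a balanced substitute for $S$, with

$$
\#X\le Np+F+\#X'.\tag{14}
$$

*A crude bound.* Fix an absolute constant $K$ with $4C_1(\sqrt{2K}+2)\le K-1$. We claim that for all $0\le n\le N$ there is a balanced substitute of expected size at most $3K(n+d)$. We use induction on $N$.

If $n=0$ or $N\le K(n+d)$, the constant vector with coordinates $n/N$ will do. Otherwise apply the reduction with $Np=K(n+d)$. By (10) and (12),

$$
E^*F\le2C_1(\sqrt{2K}+2)(n+d)\le\tfrac12(K-1)(n+d).
$$

By (13), $n'>0$ requires $F>(K-1)(n+d)$, which has probability at most $\frac12$. Take $X'=0$ if $n'=0$, and otherwise take $X'$ from the induction hypothesis. Then (14) gives

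$$
E^*\#X\le\big(K+\tfrac12K+\tfrac32K\big)(n+d),
$$

which proves the claim.

*The sharp order.* Now apply the reduction with $p=n/N$, and take $X'$ from the crude bound. By (13), $n'\le F$. So (14) gives

$$
E^*\#X\le n+(1+3K)E^*F+3Kd .
$$

By (10) and (12), $E^*F\le2C_1(\sqrt{2dD}+2d)$, which completes the proof. ∎

**Proof of Theorem 5.** Let $\mathcal K$ be the compact set of those $x\in[0,1]^N$ that satisfy the required balance and size conditions. It suffices to show that, for any finitely many $y^{(l)}\in\mathbb R^N$ and $c_l\ge0$, some $x\in\mathcal K$ has

$$
\sum_lc_l\,e^{\langle y^{(l)},x\rangle}\le\sum_lc_l\,Ee^{\langle y^{(l)},B\rangle}.\tag{15}
$$

Indeed, the separation theorem then gives a law on $\mathcal K$ that satisfies the required inequality for these $y^{(l)}$ simultaneously. Weak compactness gives one law for all $y$. Comparing derivatives at $y=0$ shows that $EX=\pi$.

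For $0\le x_i\le\alpha_i$ and $0<\alpha_i\le1$, put

$$
\Psi(x,\alpha)=\sum_lc_l\prod_i\Big(1+\frac{x_i}{\alpha_i}\big(e^{y_i^{(l)}}-1\big)\Big)^{\alpha_i}.
$$

This function is nondecreasing in each $\alpha_i$. At $x=\pi$, $\alpha=(1,\dots,1)$ it equals the right-hand side of (15). Call $i$ *free* if $0<x_i<\alpha_i$. When no coordinate is free, $\Psi$ equals the left-hand side of (15).

Starting from $x=\pi$, $\alpha=(1,\dots,1)$, we repeatedly lower the number $s$ of free coordinates, without increasing $\Psi$ or changing $\sum x_ia_i$. Only free coordinates are changed, and their $\alpha_i$ always have a common value $\alpha_*\ge1-d/s$.

First lower $\alpha_*$ to the maximum of $1-d/s$ and the free $x_i$. If this does not lower $s$, then $\alpha_*=1-d/s>0$. Differentiation shows that the Hessian of $\Psi$ in the free $x_i$ has the form $\Sigma-\Delta/\alpha_*$, where $\Sigma$ is positive semidefinite and $\Delta$ is its diagonal. The changes of the free $x_i$ that preserve $\sum x_ia_i$ form a space $V$ of dimension at least $s-d>0$.

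The Hessian is not positive definite on $V$. For otherwise the same would hold with $\Delta_\epsilon=\Delta+\epsilon I$ in place of $\Delta$, for small $\epsilon>0$. The positive semidefinite matrix $\Delta_\epsilon^{-1/2}\Sigma\Delta_\epsilon^{-1/2}$ would then have $s-d$ eigenvalues greater than $s/(s-d)$, although its trace is at most $s$.

This applies at every point where the $s$ coordinates are free. So for $\epsilon>0$, the minimum of $\Psi-\epsilon|x|^2$ over the polytope $(x+V)\cap\prod_i[0,\alpha_i]$ is attained at a point with fewer free coordinates. Letting $\epsilon\downarrow0$, we find a minimizer of $\Psi$ with fewer free coordinates, and we move there.

The final $x$ is balanced and satisfies (15). List its $M=\#x$ nonzero coordinates, beginning with those that stayed free longest. The $j$th one either was equal to $1$ from the start, or was fixed in a step that began with $s\ge j$. So it is at least $1-d/j$. Since $\sum x_i=n$, we obtain for $M>d$

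$$
n\ge\sum_{j=d+1}^M\Big(1-\frac dj\Big)\ge M-d-d\log\frac Md .
$$

As $1+\log u\le u/2+\log2$, this first gives $M/d\le2(1+n/d)$, and then $M\le n+2d+d\log(1+n/d)$. Hence $x\in\mathcal K$. ∎
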